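# On the Power of Prompt-tuning: Every Wide Non-degenerate Transformer Is Programmable

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Prompt-tuning* adapts a frozen transformer by prepending trainable vectors to its input. The known universality theorems for it either design the frozen weights or treat one attention layer without normalization. We study deep, normalized, multi-head transformers whose weights are given to us and whose MLPs are arbitrary Lipschitz maps. We prove three results. (1) If the attention weights satisfy explicit singular-value bounds, then for every threshold circuit there is a polynomial-length input prompt that makes the transformer compute it. This needs two layers more than the circuit's depth and a width polynomial in its size. (2) Any transformer with bounded weights and distinguishable token embeddings satisfies the bounds after a small random perturbation. (3) Consequently, prompt-tuning reproduces the decisions of every fully fine-tuned transformer that is polynomially smaller and shallower by a constant factor. At constant depth and polynomial width, its expressive power is exactly $\mathsf{TC}^0$, and tuning the weights as well adds nothing.

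## 1 Introduction

Prompt-tuning trains a few input vectors and leaves the pretrained weights untouched (Lester et al., 2021; Li and Liang, 2021). Lester et al. observed that its gap to full fine-tuning closes as the model grows. Oymak et al. (2023) asked how the two methods compare in expressive power. They gave an answer for one attention layer on a mixture model, and left open deep architectures, multiple prompt vectors and multiple heads.

Later theory points in two directions. Specially designed transformers can be prompted to do almost anything. For given weights, however, several negative results suggest that a prompt can only draw out skills the model already has. This leaves the following question.

> *Can an input prompt make a deep transformer, whose weights we did not choose, perform an arbitrary new computation? Can it do so at polynomial cost?*

Normalization is a serious obstacle. It bounds every key and value, so a prompt cannot win attention by being large. Each prompt token is also visible to every head of every layer, and the frozen MLPs act on whatever the prompt writes. Hence we also ask:

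> *Which property of attention lets a prompt override the pretrained computation?*

**Contributions.** We answer both questions for wide transformers.

- We give a deterministic condition on the attention weights under which an input prompt implements any threshold circuit, on all inputs and with a large margin (Theorem 1). The embeddings and the readout stay frozen. The entries of the prompt have logarithmically many bits.
- We show that the condition holds after a small Gaussian perturbation of arbitrary bounded weights (Theorem 2). In particular, it holds at standard initialization.
- We deduce that prompt-tuning simulates fine-tuning with polynomial overhead in width and constant-factor overhead in depth, and we identify its power at constant depth (Corollaries 1 and 2).
- We show that three layers suffice to fit arbitrary labels. This gives tasks that a prompt solves and that no finite-precision fine-tuning of the same model solves (Corollary 3).
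- We identify the number of heads $H$ as the source of this power. A prompt can address the heads separately, which gives it a factor $\sqrt H$ over the pretrained computation. With too few heads, prompting can fail at every width (Observation 1).

**Related works.** Wang et al. (2023), Petrov et al. (2024b), Qiu et al. (2024), Hu et al. (2025) and Nakada et al. (2025) prove universality of prompting for transformers built for that purpose. On the negative side, Wang et al. exhibit two examples that a given one-layer model cannot memorize. Petrov et al. (2024a) show that a prefix cannot change a layer's relative attention over its inputs, and Meyer et al. (2025) bound the information a prompt can store.

The closest results are those of Hsu and Lai (2026) and Liu et al. (2026). Hsu and Lai prompt one unnormalized attention layer, with random or full-rank weights and one input token, to perform kernel regression. Liu et al. simulate a target transformer by training the input embedding of a random one. Our result differs in three ways. (1) It covers deep normalized models with arbitrary Lipschitz MLPs; neither of those arguments covers normalization. (2) Its cost is polynomial. The prompt length of Hsu and Lai is exponential in the intrinsic dimension, and the width of Liu et al. is exponential in the depth for multi-head targets. (3) Only the prompt is trained, whereas Liu et al. replace the embedding. Their simulation is exact and holds for all input lengths, while ours reproduces decisions on inputs of bounded length.

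We borrow several ideas. Minimum-norm prompt tokens and a common shift of their logits appear in Hsu and Lai (2026). Attention sinks and massive activations were observed by Xiao et al. (2024) and Sun et al. (2024), and Gu et al. (2024) discuss their persistence under pre-normalization. Reliable computation through redundant gates goes back to von Neumann (1956). The perturbation model is that of Spielman and Teng (2004). The simulation of transformers by threshold circuits is due to Merrill and Sabharwal (2023) and Chiang (2025).

## 2 Problem setting

### 2.1 Prompt-tuning a deep transformer

An input is a string $X\in\Sigma^T$, followed by a fixed readout token $\star$ at position $T+1$. Let $\mathcal V=([T]\times\Sigma)\cup\{\star\}$ be the set of *symbols*. A symbol $v$ has position $t(v)$ and a frozen embedding $e_v\in\mathbb R^d$. A prompt $P$ consists of $m$ vectors in $\mathbb R^d$, placed at positions $-m+1,\dots,0$. It enters only at the input.

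The transformer has $L$ layers. Layer $\ell$ has a set $\mathcal H_\ell$ of $H$ heads of dimension $k$, and $d=Hk$. Head $h$ has three *reading matrices* $Q_h,K_h,V_h\in\mathbb R^{k\times d}$ and an output matrix $O_h\in\mathbb R^{d\times k}$. Let $\mathsf N(x)=x/\sqrt{\|x\|^2+\epsilon}$, where $0<\epsilon\le1$. Starting from the prompt and the embeddings, the states evolve by

$$
x_t^{\ell-1/2}=x_t^{\ell-1}+\sum_{h\in\mathcal H_\ell}O_h\sum_s \pi^h_{ts}V_h\mathsf N(x_s^{\ell-1}),
\qquad
x_t^{\ell}=x_t^{\ell-1/2}+F_\ell\big(\mathsf N(x_t^{\ell-1/2})\big).
$$

The weights $\pi^h_{ts}$ are the softmax over $s$ of the logits

$$
\beta\,\big\langle R_tQ_h\mathsf N(x_t^{\ell-1}),\,R_sK_h\mathsf N(x_s^{\ell-1})\big\rangle,\qquad \beta=d/\sqrt k=H\sqrt k .
$$

Attention may be causal or unmasked. The $R_t$ are arbitrary orthogonal matrices, so rotary and absolute positional encodings are both allowed. The output is

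$$
f_P(X)=U\,\mathsf N(x^L_\star)\in\mathbb R^J
$$

for a frozen readout $U\in\mathbb R^{J\times d}$.

This is the usual pre-RMSNorm transformer with the usual temperature. We have divided the residual stream by $\sqrt d$ and absorbed the normalization gains into the weights.

### 2.2 Task model

A *circuit of size $w$* has at most $w$ wires $z_i\in\{\pm1\}$, of two kinds.

- An *input wire* is any function $z_i=\psi_i(X_{t_i})$ of one letter. It has depth $0$. Constants are allowed.
- A *gate* is a list of *rules* $(a,y)$. The vectors $a$ are distinct, integral and supported on earlier wires, with $\|a\|_1\le w$. The labels $y$ lie in $\{\pm1\}$. The gate returns the label of a rule maximizing $\langle a,z\rangle$. Its depth is one more than the largest depth it reads.

There are $J$ output gates, with values $y_1(X),\dots,y_J(X)$, and they feed no other gate. We write $\nu$ for the total number of rules. An input is *admissible* if no gate has maximizing rules of both labels.

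A threshold gate $\operatorname{sign}\langle a,z\rangle$ has the two rules $(a,1)$ and $(-a,-1)$. Its ties can be removed with a constant wire. Thus threshold circuits with polynomial weights are a special case in which $\nu\le2w$ and every input is admissible.

### 2.3 Assumptions and notations

Matrix norms are operator norms. We set $\sigma_{\min}(Y)=\min_{\|y\|=1}\|Y^\top y\|$. For a set $\mathcal S$ of heads, $O_{\mathcal S}$ is the horizontal concatenation of their output matrices. The letters $C,c$ denote positive absolute constants. Fix $\kappa\ge1$ and an integer $r$.

**Assumption 1 (Bounded weights).** In each layer, the four $d\times d$ matrices formed from the $Q_h$, the $K_h$, the $V_h$ and the $O_h$ have norm at most $\kappa$. So do $U$ and all $e_v$. On the unit ball, each $F_\ell$ is $\kappa$-Lipschitz and bounded in norm by $\kappa$.

Nothing else is assumed about the MLPs. ReLU and GELU MLPs with bounded operator norms and biases qualify.

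**Assumption 2 (Non-degenerate heads).**

- **(a)** Every vertical stack $W$ of at most $r$ reading matrices, none taken twice, has $\sigma_{\min}(W)\ge1/\kappa$.
- **(b)** If these matrices come from layers $2,\dots,L$, then $\sigma_{\min}(WO_{\mathcal S})\ge1/\kappa$ for every $\mathcal S\subseteq\mathcal H_1$ with $|\mathcal S|\ge H/2$.
- **(c)** If $h'$ lies in an earlier layer than $h$, then at least $k/8$ singular values of $Q_hO_{h'}$ are at least $1/(\kappa\sqrt H)$. Also, $\sigma_{\min}(UO_h)\ge1/(\kappa\sqrt H)$ for $h\in\mathcal H_L$.
- **(d)** For $h\in\mathcal H_1$, let $q_{h,v}=R_{t(v)}Q_h\mathsf N(e_v)$. If $v\ne v'$, then $\operatorname{dist}(q_{h,v},\mathbb Rq_{h,v'})\ge1/(\kappa\sqrt H)$.

In words, no small group of heads is redundant, later heads can see what earlier heads write, and the first layer can tell symbols apart. The products in (c) measure query composition in the sense of Elhage et al. (2021), and $1/\sqrt H$ is their scale for random weights. All four conditions are lower bounds. They allow strongly coupled heads and saturated attention patterns.

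## 3 Contrasting prompt-tuning to fine-tuning

We first note that width alone does not make a transformer programmable.

**Observation 1 (Few heads may not suffice).** *Let $J=1$ and $U\neq0$. Suppose the four attention matrices of each layer have norm at most $3$, the embeddings have norm at most $1$, and every MLP is the constant $\kappa U^\top/\|U\|$. If $\kappa>9\sqrt H+1$, then $f_P(X)>0$ for every prompt and every input.*

Indeed, an attention layer writes a vector of norm at most $9\sqrt H$, so $Ux_\star^L/\|U\|\ge L(\kappa-9\sqrt H)-1>0$. This applies to Gaussian attention weights however large $k$ is. The number of heads must therefore grow polynomially with $\kappa$. Our main theorem shows that polynomial growth is enough.

**Theorem 1 (Main theorem: prompts implement circuits).** *There is an absolute constant $C$ with the following property. Consider a transformer satisfying Assumptions 1 and 2, and a circuit of size $w\ge|\mathcal V|$ and depth at most $L-2$, with $\nu$ rules. Suppose*

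$$
\min\{r,\;H,\;k/\log^2d\}\ \ge\ (\kappa wL)^C. \tag{1}
$$

*Then there is a prompt $P$ of length $m\le H(w+L+\nu)$, with integer entries of magnitude at most $d^{12}$, such that*

$$
y_i(X)\,f_P(X)_i\ \ge\ \frac1{4J\kappa^2}
$$

*for every admissible input $X$ and every $i\in[J]$.*

Since $\|f_P\|\le\kappa$ always, the margin is of the largest possible order when $\kappa$ and $J$ are fixed. The next theorem shows that Assumption 2 can fail only in a fragile way.

**Theorem 2 (Perturbed weights are non-degenerate).** *Consider any transformer satisfying Assumption 1 with constant $\kappa_0$, and let $0<\sigma\le1$. Suppose each pair of symbols $v\ne v'$ satisfies one of the following:*

1. *$\operatorname{dist}(\mathsf N(e_v),\mathbb R\,\mathsf N(e_{v'}))\ge\sigma$;*
2. *$e_v=e_{v'}$, $\|\mathsf N(e_v)\|\ge\sigma$, and at least $k/2$ singular values of the skew-symmetric part of $R_{t(v')}^\top R_{t(v)}$ are at least $\sigma$.*

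*Add independent $\mathcal N(0,\sigma^2/d)$ noise to the entries of all attention matrices and of $U$. If $H\ge8$ and $k\ge C(J+\log(LH|\mathcal V|))$, then with probability at least $1-e^{-ck}$ the resulting transformer satisfies Assumptions 1 and 2 with*

$$
r=\lfloor H/8\rfloor,\qquad \kappa=\kappa_0+C\sigma^{-3}.
$$

The second alternative covers standard rotary encodings (Appendix D). Each perturbation has norm at most $3\sigma$ with high probability. When $H$ and $k$ are both powers of $d$, condition (1) permits $\sigma=d^{-c'}$ for some $c'>0$. The perturbation can thus vanish as the width grows.

We now compare with fine-tuning. A transformer with two-layer ReLU MLPs has *size at most $S$* if $S$ bounds all its dimensions, its depth, its prompt length, $|\mathcal V|$, $1/\epsilon$ and the magnitudes of its parameters.

**Corollary 1 (Prompt-tuning simulates fine-tuning).** *Let $f^{\rm FT}$ be any transformer of size at most $S$ and depth $L_0$, with inputs in $\Sigma^T$ and $J$ outputs. Suppose the frozen transformer satisfies Assumptions 1 and 2, $L\ge CL_0$, and $\min\{r,H,k/\log^2d\}\ge(\kappa SL)^C$. Then a prompt of length at most $H(L+S^C)$ achieves*

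$$
\operatorname{sign}f_P(X)_i=\operatorname{sign}f^{\rm FT}(X)_i\qquad\text{whenever }|f^{\rm FT}(X)_i|\ge2^{-S}.
$$

The weights of $f^{\rm FT}$ need not be related to the frozen weights. Recall that non-uniform $\mathsf{TC}^0$ is the class of languages with majority circuits of constant depth and polynomial size.

**Corollary 2 (Exact power at constant depth).** *Fix $\kappa$, $\Sigma=\{0,1\}$ and $J=1$. For all $T$ and $L$, and all $H$ above some fixed polynomial in $TL$, suppose we are given a transformer with $k=H$ and size polynomial in $H$. Suppose each satisfies Assumptions 1 and 2 with $r=\lfloor H/8\rfloor$.*

*A language is in non-uniform $\mathsf{TC}^0$ if and only if, for some constant $L$ and polynomial $H(T)$, these transformers recognize it with inverse-polynomial margin using prompts of polynomial length and magnitude. The class is unchanged if all weights may also be tuned within polynomial magnitude.*

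For a fixed architecture, the comparison can favor prompts, because their length is not tied to the parameter count.

**Corollary 3 (Three layers fit any labels).** *Let $J=1$ and $L\ge3$. Suppose Assumptions 1 and 2 hold, and (1) holds with $w=|\mathcal V|$. Then every labeling of any $N$ distinct inputs is realized by a prompt of length at most $H(N+|\mathcal V|+L)$. If the weights are stored in fewer than $N$ bits, some of these labelings are realized by no choice of weights without a prompt.*

The last statement applies already for $T\approx\log^2d$, where the number of inputs exceeds every polynomial in $d$.

## 4 The role of attention in the construction

The proof of Theorem 1 occupies Appendices A–C. It combines four mechanisms.

**A prompt token can be addressed to one head.** A token of very large norm keeps its direction through all layers. We choose this direction to have a prescribed key and value in one head, and small keys and values in all others. The input prompt then acts as a separate prefix for each head.

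**Many heads overpower the MLPs.** In the first layer, each head attends to its own prompt token. Together they write a common *anchor* of norm about $\sqrt H$ into every input token. After normalization, a bounded change of the state now changes an MLP's output by only about $1/\sqrt H$. The anchor also gives the readout token a known query in each later head, so unused heads can be sent to sinks of value zero.

**The prompt sets the second layer's attention.** The first layer also adds a symbol-dependent vector to each input token. This vector prescribes the token's keys and values in selected second-layer heads. Those heads copy the input wires to the readout token.

**Softmax evaluates the gates.** Each rule becomes a prompt token whose logit is an increasing affine function of $\langle a,z\rangle$, up to a small error. The remaining MLP disturbance is as large as the signal passing between two heads, so it can make a head err. Its total energy is bounded, however, so it can make only a few heads err. We compute each gate in many heads and read their average. This corrects errors at every layer and keeps (1) polynomial in the depth.

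## Discussion

Up to polynomial factors in width and constant factors in depth, what a non-degenerate transformer can be prompted to compute does not depend on what it learned in pretraining.

The result has limits. The exponent in (1) is large, so we make no quantitative claim about current models. The input length and vocabulary size are at most a small power of the width. The assumptions exclude heads that share keys or values, and MLPs whose Lipschitz constant grows like $\sqrt d$, as can happen with gated activations.

Our prompts come from Gaussian sampling and convex programs, and we do not show that gradient descent finds them. A distribution-free learning guarantee is unlikely: Theorem 1 embeds depth-two majority circuits in four-layer models, and these are hard to learn under lattice assumptions (Klivans and Sherstov, 2009). Natural next questions are 1) the optimal exponent in (1), 2) contexts longer than the width, and 3) distributions on which gradient descent finds such prompts.

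## Appendix A. Addressing individual heads

### A.1 Conventions for the proof of Theorem 1

Multiplying all $R_t$ on the left by $R_{T+1}^\top$, we may assume $R_{T+1}=I$. The *key* of a token always includes its rotation. For a large absolute integer $A$, set

$$
\lambda=\lceil\kappa\rceil wL,\qquad \gamma=\frac1{2\kappa},\qquad \alpha=\lambda^{-A},\qquad n=\alpha^{-4},\qquad \rho=\alpha^3,\qquad \eta=\alpha^4 .
$$

Note that $\rho\sqrt n=\alpha$. With $C=20A$, condition (1) gives

$$
r\ge\alpha^{-10},\qquad H\ge\alpha^{-10},\qquad k\ge\alpha^{-10}\log^2d .
$$

We write $x\lesssim y$ if $x\le\lambda^{C'}y$ for an absolute constant $C'$ that **does not depend on $A$**. We write $\mathcal O(y)$ for a scalar or vector of norm $\lesssim y$. Thus powers of $\kappa,w,L$ are hidden, while powers of $\alpha$ and $n$ are not. We choose $A$ last, so that each quantity below that is $\lesssim\alpha$ is much smaller than each one that is $\gtrsim1$.

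The Jacobian of $\mathsf N$ at $x$ has norm at most $1/\|x\|$. Therefore

$$
\|x\|\gtrsim\sqrt H,\quad\|x-x'\|\lesssim1\quad\Longrightarrow\quad\|F_\ell(\mathsf N(x))-F_\ell(\mathsf N(x'))\|\lesssim H^{-1/2}. \tag{2}
$$

### A.2 Prescribing keys and values

**Lemma 1 (Addressing).** *Let $h$ be a head, and let $\mathsf k,\mathsf v\in\mathbb R^k$ have norm at most $\gamma$. There is a unit vector $p$ with $K_hp=\mathsf k$ and $V_hp=\mathsf v$, such that $\|K_{h'}p\|\le\eta$ and $\|V_{h'}p\|\le\eta$ for every other head $h'$ of every layer.*

*Proof.* Let $p_0$ be the minimum-norm solution of the two equations. If a key or value matrix $W$ of another head has $\|Wp_j\|>\eta/2$, add the constraint $Wp=0$ and let $p_{j+1}$ be the new minimum-norm solution.

While $j+2\le r$, Assumption 2(a) shows that $p_j$ exists and $\|p_j\|\le\sqrt2\gamma\kappa<1$. The feasible sets are nested affine spaces, so

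$$
\|p_{j+1}\|^2-\|p_j\|^2=\|p_{j+1}-p_j\|^2>\eta^2/(4\kappa^2).
$$

Since $4\kappa^2/\eta^2+3\le r$, the process stops at some $p_j$ of norm less than one.

It remains to pad $p_j$ to unit norm. Let $g$ be standard Gaussian in $\ker K_h\cap\ker V_h\cap p_j^\perp$, which has dimension at least $d/2$. By Fact 1 and a union bound, with positive probability every reading matrix $W$ satisfies $\|Wg\|/\|g\|\lesssim H^{-1/2}\le\alpha\eta$. Take $p=p_j+\sqrt{1-\|p_j\|^2}\,g/\|g\|$. ∎

To *address* a prompt token at position $j$ to head $h$, with key $\mathsf k$ and value $\mathsf v$, apply Lemma 1 to $(R_j^\top\mathsf k,\mathsf v)$. The token is $d^{12}p$, rounded to integer entries. Its *nominal* keys and values are those obtained by replacing its normalized state by $p$. For the other tokens, nominal means actual.

**Lemma 2 (Selection).** *Suppose the prompt consists of $m\le H(w+L+\nu)$ addressed tokens. Consider a non-prompt token attending in some head. Suppose every visible token outside a set $\mathcal S$ has nominal logit at least $\alpha^2\sqrt k$ below the largest one. Then the head's output is within $d^{-5}$ of the convex hull of the nominal values of $\mathcal S$.*

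*Proof.* One layer moves any state by at most $\kappa^2\sqrt H+\kappa$. Including rounding, a prompt token therefore stays within distance $d$ of $d^{12}p$. Its normalized state stays within $d^{-10}$ of $p$. Actual and nominal logits thus differ by at most $1$, and values by at most $\kappa d^{-10}$.

The attention mass outside $\mathcal S$ is at most $(m+T+1)e^{2-\alpha^2\sqrt k}$. Since $\nu\le w(2w+1)^w$, we have $\log(m+T+1)\lesssim\log d$. On the other hand, $\alpha^2\sqrt k\ge\alpha^{-3}\log d$. The mass is therefore at most $d^{-10}$. All values have norm at most $\kappa$, and the claim follows. ∎

In particular, a logit gap $\gtrsim\alpha\sqrt k$ suffices. The errors from Lemma 2 contribute at most $d^{-4}$ to a state in one layer. From now on, keys and logits are nominal.

## Appendix B. Construction of the prompt

### B.1 The anchor

The prompt may fail to win attention in a few first-layer heads. Define

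$$
\mathcal B=\{h\in\mathcal H_1:\ \|K_h\mathsf N(e_v)\|>\gamma/2\text{ for some }v\},\qquad \mathcal G=\mathcal H_1\setminus\mathcal B,
$$

$$
E=\operatorname{span}\{O_hV_he_v:\ h\in\mathcal B,\ v\in\mathcal V\}.
$$

For each $v$ we have $\sum_{h\in\mathcal H_1}\|K_h\mathsf N(e_v)\|^2\le\kappa^2$. Hence $|\mathcal B|\lesssim1$, $\dim E\lesssim1$ and $|\mathcal G|\ge3H/4$.

For $b\in\mathbb R^d$, define the *reference trajectory*

$$
b_0=b+e_\star,\qquad b_\ell=b_{\ell-1}+F_\ell(\mathsf N(b_{\ell-1})).
$$

Write $b_\ell=b+\Psi_\ell(b)$. Then $\|\Psi_\ell(b)\|\le(L+1)\kappa$ for every $b$.

**Lemma 3 (Anchor).** *There are vectors $\omega_h\in\mathbb R^k$, $h\in\mathcal G$, of norm at most $\gamma/2$, such that $b=O_{\mathcal G}\omega$ has the following properties.*

1. *Its norm $M=\|b\|$ satisfies $\sqrt H\lesssim M\le\sqrt H/4$.*
2. *$\|Wb\|\lesssim1$ whenever $W$ is a reading matrix or $W=U$.*
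3. *For every $h\in\mathcal H_\ell$ with $\ell\ge2$, there is a unit vector $g_h\perp Q_hE$ with $\langle g_h,Q_hb_{\ell-1}\rangle\gtrsim1$.*

*Proof.* Draw $\omega\sim\mathcal N(0,\frac{\gamma^2}{16k}I)$. We use at most $CLH$ events, each failing with probability at most $e^{-ck}$. They hold together with positive probability.

Fact 1(i) gives $\|\omega_h\|\le\gamma/2$, hence $M\le\sqrt H/4$. It also gives property 2. For $h$ outside the first layer, Assumption 2(b) gives

$$
\operatorname{Cov}(Q_hb)\succeq\frac{\gamma^2}{16k\kappa^2}I. \tag{3}
$$

Thus $\|Q_hb\|\gtrsim1$ by Fact 1(ii). Summing squares over $\mathcal H_2$ gives $\kappa^2M^2\gtrsim H$, which proves property 1.

For property 3, fix $h$. Write $\omega=\omega'+\omega''$, where $\omega''$ is the projection of $\omega$ onto the row space of $Q_hO_{\mathcal G}$. Put $b'=O_{\mathcal G}\omega'$. Then $Q_hb$ is independent of $b'$, and $\|b-b'\|\lesssim1$ by Fact 1(i).

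Condition on $b'$ and project onto $(Q_hE)^\perp$, which has dimension at least $k/2$. By (3) and Fact 1(ii),

$$
\operatorname{dist}\big(Q_hb+Q_h\Psi_{\ell-1}(b'),\ Q_hE\big)\gtrsim1 .
$$

The reference trajectories of $b$ and $b'$ stay within $\mathcal O(1)$ of each other, because $\Psi$ is bounded. Summing (2) over the layers gives $\Psi_{\ell-1}(b)-\Psi_{\ell-1}(b')=\mathcal O(H^{-1/2})$. Hence $\operatorname{dist}(Q_hb_{\ell-1},Q_hE)\gtrsim1$. Let $g_h$ be the direction of the component of $Q_hb_{\ell-1}$ orthogonal to $Q_hE$. ∎

Fix this anchor $b$.

### B.2 Encoding and decoding the wires

Discard the gates that lead to no output. Assign disjoint sets of heads to the wires as follows.

- An input wire $i$ receives a set $\mathcal A_i$ of $n$ *copy heads* in layer $2$.
- A non-output gate $i$ of depth $j$ receives a set $\mathcal A_i$ of $n$ *gate heads* in layer $j+2\le L-1$.
- Each output gate receives $\lfloor H/J\rfloor$ gate heads in layer $L$.

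The other heads of layers $2,\dots,L$ are *idle*. Let $\mathcal A$ be the union of the sets $\mathcal A_i$, so that $|\mathcal A|\le nw$. Let $\mathcal A_{\le\ell}$ be its part in layers up to $\ell$. Put

$$
\Delta=200\kappa\sqrt H/\alpha .
$$

**Lemma 4 (Codes and decoders).** *There are vectors $\xi_h\in\mathbb R^k$, $h\in\mathcal A$, of norm at most $2$, with the following property. Let $h\in\mathcal H_\ell$ with $\ell\ge3$, and let $i$ be a wire assigned to an earlier layer. Then there is a vector $\theta_{h,i}$ of norm at most $\Delta$, orthogonal to $Q_hE$ and to $Q_hb_{\ell-1}$, such that*

$$
\langle\theta_{h,i},\ \rho\,Q_hO_{h'}\xi_{h'}\rangle=\frac1n\mathbf 1\{h'\in\mathcal A_i\}\qquad\text{for all }h'\in\mathcal A_{\le\ell-1}.
$$

*Proof.* Draw the $\xi_{h'}$ independently from $\mathcal N(0,I/k)$. By Fact 1(i), all have norm at most $2$, except with probability $nwe^{-k/2}$.

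Fix $h$. Let $\Pi$ project onto the orthogonal complement of $Q_hE+\mathbb RQ_hb_{\ell-1}$. Let $Z$ have rows $(\Pi Q_hO_{h'}\xi_{h'})^\top$ for $h'\in\mathcal A_{\le\ell-1}$. For a fixed unit vector $y$, the vector $Z^\top y$ is Gaussian. By Assumption 2(c), its covariance is at least

$$
\frac{1}{k\kappa^2H}\ \Pi\Big(\sum_{h'}y_{h'}^2\Pi_{h'}\Big)\Pi,
$$

where each $\Pi_{h'}$ is an orthogonal projection of rank at least $k/8$.

The sum in parentheses has eigenvalues in $[0,1]$ and trace at least $k/8$. So at least $k/16$ of its eigenvalues are at least $1/16$. Since $\Pi$ has corank at most $k/32$, at least $k/32$ such eigenvalues remain after compression, by interlacing. Fact 1(ii) now gives

$$
\mathbb P\Big(\|Z^\top y\|\le\frac1{100\kappa\sqrt H}\Big)\le2^{-k/32}.
$$

Take a union bound over all heads $h$ and over a $d^{-3}$-net of vectors $y$, of size at most $(3d^3)^{nw}$. This is possible because $nw\log(3d^3)\lesssim\alpha^6k$. Since $\|Z\|\le2\kappa^2\sqrt{nw}\le d$, with positive probability $\sigma_{\min}(Z)\ge1/(200\kappa\sqrt H)$ for every $h$.

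Let $\theta_{h,i}$ be the minimum-norm solution of $Z\theta=\mathbf 1_{\mathcal A_i}/(\rho n)$. It lies in the range of $\Pi$. The right-hand side has norm $1/(\rho\sqrt n)=1/\alpha$, so $\|\theta_{h,i}\|\le\Delta$. ∎

### B.3 Re-embedding the input

**Lemma 5 (Re-embedding).** *For each symbol $v=(t,s)$ there are vectors $\zeta_{v,h'}\in\mathbb R^k$, $h'\in\mathcal G$, of norm $\lesssim\alpha$, such that $\tilde e_v=b+O_{\mathcal G}\zeta_v$ has the following property. For every input wire $i$ and every $h\in\mathcal A_i$,*

$$
(R_tK_h\tilde e_v,\ V_h\tilde e_v)=
\begin{cases}\rho M\,(g_h,\ \psi_i(s)\xi_h)&\text{if }t=t_i,\\ (0,0)&\text{otherwise.}\end{cases} \tag{4}
$$

*Proof.* Let $W$ stack the key and value matrices of the copy heads. There are at most $2nw\le r$ of them. Condition (4) has the form $WO_{\mathcal G}\zeta_v=\tau-Wb$, where

$$
\|\tau\|\le\rho M\sqrt{5nw}\lesssim\alpha\sqrt H,\qquad \|Wb\|\lesssim\sqrt n\le\alpha\sqrt H .
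$$

Fix a unit vector $y$. By Assumption 2(b), fewer than $H/2$ first-layer heads have $\|(WO_{h'})^\top y\|<1/(\kappa\sqrt H)$. Since $|\mathcal G|\ge3H/4$,

$$
\sum_{h'\in\mathcal G}\|(WO_{h'})^\top y\|\ge\frac{\sqrt H}{4\kappa}.
$$

The left side is the support function of the compact convex set $\{WO_{\mathcal G}\zeta:\max_{h'}\|\zeta_{h'}\|\le1\}$. This set therefore contains the ball of radius $\sqrt H/(4\kappa)$. Rescaling proves the lemma. ∎

Set $\zeta_\star=0$ and $\tilde e_\star=b$.

### B.4 The prompt

For a head $h$ of a non-output gate, put $\mathsf v_h=\rho\xi_h$. For a head $h$ of the $i$-th output gate, use Assumption 2(c) to choose $\mathsf v_h$ with

$$
\|\mathsf v_h\|\le\gamma,\qquad UO_h\mathsf v_h=\frac{\mathbf e_i}{2\kappa^2\sqrt H}, \tag{5}
$$

where $\mathbf e_i$ is the $i$-th standard basis vector. The prompt consists of the following tokens, each addressed to the head $h$ named in its row.

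| Token | One for each | Key | Value |
|---|---|---|---|
| Lookup | $h\in\mathcal H_1$ and $v\in\mathcal V$ | $\gamma q_{h,v}/\Vert q_{h,v}\Vert$ | $\omega_h+\zeta_{v,h}$ if $h\in\mathcal G$, otherwise $0$ |
| Sink | idle head $h$ | $\frac\gamma2g_h$ | $0$ |
| Rule | gate head $h$ and rule $(a,y)$ of its gate | $\frac\gamma2g_h+\frac{\gamma}{2w\Delta}\sum_ia_i\theta_{h,i}$ | $y\,\mathsf v_h$ |

No token is addressed to a copy head. All keys and values in the table have norm at most $\gamma$, and there are at most $H(w+L+\nu)$ tokens. Lemmas 1 and 2 therefore apply.

## Appendix C. Proof of Theorem 1

Fix an admissible input. The rest of the argument is deterministic. "Input tokens" include $\star$.

### C.1 First layer

Consider an input token with symbol $v$ in a head $h\in\mathcal H_1$, and write $q=q_{h,v}$. The lookup token $(h,v)$ has logit $\beta\gamma\|q\|$. For $v'\ne v$, Assumption 2(d) gives

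$$
\|q\|-\Big\langle q,\frac{q_{h,v'}}{\|q_{h,v'}\|}\Big\rangle\ \ge\ \frac{\operatorname{dist}(q,\mathbb Rq_{h,v'})^2}{2\|q\|}\ \ge\ \frac1{2\kappa^3H}.
$$

So $(h,v)$ beats the other lookup tokens of $h$ by $\gtrsim\sqrt k$. It beats every token with key norm at most $\gamma/2$ by at least $\beta\gamma\|q\|/2\gtrsim\sqrt k$. This covers all other prompt tokens, and also all input tokens if $h\in\mathcal G$.

Up to the error in Lemma 2, a head in $\mathcal G$ therefore outputs $\omega_h+\zeta_{v,h}$. A head in $\mathcal B$ outputs a convex combination of $0$ and the values of the input tokens. Since $|\mathcal B|\lesssim1$,

$$
x_t^1=\tilde e_v+\varrho_t,\qquad\|\varrho_t\|\lesssim1, \tag{6}
$$

$$
x_\star^{1/2}=b_0+u+\mathcal O(d^{-4}),\qquad u\in E,\quad\|u\|\lesssim1. \tag{7}
$$

### C.2 Input tokens stay near the anchor

In layers $2,\dots,L-1$, every prompt token has actual value of norm at most $\alpha$ in every head. Whatever the attention weights, the squared norms of a token's $H$ head outputs therefore sum to at most

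$$
H\alpha^2+\sum_{s=1}^{T+1}\sum_{h\in\mathcal H_\ell}\|V_h\mathsf N(x_s^{\ell-1})\|^2\le H\alpha^2+(T+1)\kappa^2 .
$$

Each such layer moves a state by $\lesssim\alpha\sqrt H$. Together with (6) and Lemma 5, this gives $\|x_t^\ell-b\|\lesssim\alpha\sqrt H$ for all input tokens and $1\le\ell\le L-1$. By Lemmas 1 and 3, for every head $h$ outside the first layer,

$$
\text{every token not addressed to }h\text{ has key of norm}\lesssim\alpha\text{ in }h. \tag{8}
$$

### C.3 The readout token evaluates the circuit

We prove by induction that, for $1\le\ell\le L-1$,

$$
x_\star^\ell=b_\ell+u+\rho\sum_{h\in\mathcal A_{\le\ell}}\hat z_hO_h\xi_h+\delta_\ell,\qquad|\hat z_h|\le2,\qquad\|\delta_\ell\|\le\frac{\ell B}{\sqrt H}, \tag{9}
$$

where $B\lesssim1$ does not depend on $\ell$. We also prove that each wire $i$ assigned to a layer up to $\ell$ satisfies

$$
|\bar z_i-z_i|\le\frac1{8w},\qquad\text{where }\ \bar z_i=\frac1n\sum_{h\in\mathcal A_i}\hat z_h. \tag{10}
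$$

The third term in (9) has norm at most $4L\kappa\rho\sqrt{nw}\lesssim\alpha$. The case $\ell=1$ follows from (7) and (2).

Now let $2\le\ell\le L$, and assume both claims for $\ell-1$. For $h\in\mathcal H_\ell$, put $q=Q_hx_\star^{\ell-1}$. By (9), Lemma 3 and $g_h\perp Q_hu$,

$$
\|q\|\lesssim1,\qquad\langle g_h,q\rangle\gtrsim1. \tag{11}
$$

A token with key $\mathsf k$ receives the logit $\beta'\langle q,\mathsf k\rangle$, where

$$
\beta'=\beta\big/\sqrt{\|x_\star^{\ell-1}\|^2+\epsilon}\ \gtrsim\ \sqrt{Hk}.
$$

**Idle heads.** By (8) and (11), the sink wins by $\gtrsim\sqrt{Hk}$. The head outputs zero, up to the error in Lemma 2.

**Copy heads ($\ell=2$).** Let $h\in\mathcal A_i$ and $t=t_i$. Put $M_t=\sqrt{\|x_t^1\|^2+\epsilon}$, so that $M_t=(1+\mathcal O(\alpha))M$. By (4) and (6), token $t$ has key $\rho(M/M_t)g_h+\mathcal O(H^{-1/2})$.

Every other input token has key $\mathcal O(H^{-1/2})$; for $\star$, this follows from Lemma 3. Prompt tokens have keys of norm at most $\eta$. Both $\eta$ and $H^{-1/2}$ are at most $\alpha\rho$. Thus, by (11), token $t$ wins by $\gtrsim\rho\sqrt{Hk}\ge\sqrt k$. Up to the error in Lemma 2, the head outputs

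$$
\rho\hat z_h\xi_h+V_h\varrho_t/M_t,\qquad\hat z_h=z_iM/M_t=z_i+\mathcal O(\alpha).
$$

This proves (10) for input wires. Over all copy heads, the squared norms of the remainders sum to at most $\kappa^2\sum_t\|\varrho_t\|^2/M_t^2\lesssim1/H$. They contribute $\mathcal O(H^{-1/2})$ to $\delta_2$, with no factor of $n$.

**Gate heads ($\ell\ge3$).** By (9) and Lemma 4, each earlier wire $i$ satisfies

$$
\langle\theta_{h,i},q\rangle=\bar z_i+\langle\theta_{h,i},Q_h\delta_{\ell-1}\rangle. \tag{12}
$$

Every rule token of $h$ therefore has $\langle q,\mathsf k\rangle=\frac\gamma2\langle g_h,q\rangle+\mathcal O(H^{-1/2})$. By (8) and (11), these tokens beat all others by $\gtrsim\sqrt{Hk}$. Up to the error in Lemma 2, the head outputs $\hat z_h\mathsf v_h$ for some $\hat z_h\in[-1,1]$.

Call $h$ *faulty* if $\Delta\|Q_h\delta_{\ell-1}\|>1/(8w)$. Since $\sum_{h\in\mathcal H_\ell}\|Q_h\delta_{\ell-1}\|^2\le\kappa^2\|\delta_{\ell-1}\|^2$, the number of faulty heads in the layer is at most

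$$
64w^2\Delta^2\kappa^2\cdot\frac{L^2B^2}{H}\ \lesssim\ \alpha^{-2}. \tag{13}
$$

If $h$ is not faulty, then (10) and (12) give, for each of its rules,

$$
\Big|\sum_ia_i\langle\theta_{h,i},q\rangle-\langle a,z\rangle\Big|\le\frac14 .
$$

The numbers $\langle a,z\rangle$ are integers. The maximizing rules therefore beat the other rules by at least $\beta'\gamma/(4w\Delta)\gtrsim\alpha\sqrt k$. By admissibility they share one label. Lemma 2 lets us take $\hat z_h$ to be exactly the value of the gate.

For a non-output gate $i$, (13) now gives $|\bar z_i-z_i|\lesssim\alpha^{-2}/n=\alpha^2$. This proves (10). A faulty head changes only its own coefficient $\hat z_h$, and adds nothing to $\delta_\ell$ beyond the error in Lemma 2.

**The MLP ($\ell\le L-1$).** After attention, $\|x_\star^{\ell-1/2}-b_{\ell-1}\|\le\|u\|+1$. By (2), the MLP outputs $F_\ell(\mathsf N(b_{\ell-1}))+\mathcal O(H^{-1/2})$.

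Thus $\delta_\ell-\delta_{\ell-1}$ consists of this MLP error, the errors from Lemma 2 and, for $\ell=2$, the copy remainders. Their bounds involve neither $B$ nor $\ell$. Choose $B$ so that their sum is at most $B/\sqrt H$. This proves (9) and completes the induction.

### C.4 Last layer

By (9) and Lemma 3, $Ux_\star^{L-1}=\mathcal O(1)$. The last MLP changes this by $\mathcal O(1)$. The analysis of idle and gate heads applies to layer $L$, so (5) and (13) give

$$
y_i(X)\,(Ux_\star^L)_i\ \ge\ \frac{\lfloor H/J\rfloor-\mathcal O(\alpha^{-2})}{2\kappa^2\sqrt H}-\mathcal O(1)\ \ge\ \frac{\sqrt H}{4J\kappa^2}.
$$

Moreover,

$$
\sqrt{\|x_\star^L\|^2+\epsilon}\ \le\ M+\kappa\gamma\sqrt H+\mathcal O(1)\ \le\ \sqrt H .
$$

Dividing the two bounds proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

By Fact 2, each perturbation matrix has norm at most $3\sigma$, except with probability $e^{-d/2}$. This gives Assumption 1. We verify the four parts of Assumption 2.

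**(a)** A stack $W$ of at most $H/8$ reading matrices has at most $d/8$ rows. By Fact 2, $\sigma_{\min}(W)\ge\sigma/4$, except with probability $e^{-d/200}$. The same holds for $U$. There are at most $(3LH+1)^r$ stacks.

**(b)** Condition on $W$, and write $W=(WW^\top)^{1/2}\widetilde W$, where $\widetilde W$ has orthonormal rows. Then $\widetilde WO_{\mathcal S}$ is a fixed matrix plus independent $\mathcal N(0,\sigma^2/d)$ entries. It has at most $d/8$ rows and at least $d/2$ columns. By Fact 2 and (a), $\sigma_{\min}(WO_{\mathcal S})\ge c\sigma^2$, except with probability $e^{-d/400}$. There are at most $2^H$ sets $\mathcal S$.

**(c)** Apply the same argument to the first $\lfloor k/4\rfloor$ rows of $\widetilde Q_hO_{h'}$. Except with probability $e^{-k/200}$, at least $\lfloor k/4\rfloor\ge k/8$ singular values of $Q_hO_{h'}$ are at least $\sigma^2/(16\sqrt H)$. Since $k\ge4J$, the same bound holds for $\sigma_{\min}(UO_h)$.

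**(d)** In the first alternative, condition on $q_{h,v'}$. The conditional covariance of $q_{h,v}$ is at least $(\sigma^4/d)I$. Project orthogonally to $q_{h,v'}$ and apply Fact 1(ii). The distance is at least $c\sigma^2/\sqrt H$, except with probability $2^{-(k-1)}$.

In the second alternative, let $q=Q_h\mathsf N(e_v)$, $R=R_{t(v')}^\top R_{t(v)}$ and $Y=(R-R^\top)/2$. The symmetric and skew-symmetric parts of an orthogonal matrix commute. Hence $\|(R-\mu I)q\|\ge\|Yq\|$ for all real $\mu$, and the distance in question is at least $\|Yq\|$. At least $k/2$ eigenvalues of the covariance of $Yq$ are at least $\sigma^6/d$. By Fact 1(ii), $\|Yq\|\ge c\sigma^3/\sqrt H$, except with probability $2^{-k/2}$.

Since $d=Hk$ and $k\ge C\log(LH|\mathcal V|)$, the failure probabilities sum to at most $e^{-ck}$. ∎

**Rotary encodings.** For base $\Theta\ge e$ and lag $1\le\tau\le T$, the singular values of $Y$ are $|\sin(\tau\Theta^{-2j/k})|$ for $0\le j<k/2$, each repeated twice. These angles are at least $2\tau/(k\Theta)$ apart. Those with $|\sin|<\sigma$ lie in at most $3\tau$ intervals of length $\pi\sigma$, so there are at most $3\pi\sigma k\Theta/2+3T$ of them. The singular-value condition of the second alternative thus holds when $\sigma\le1/(40\Theta)$ and $k\ge24T$.

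## Appendix E. Proofs of the corollaries

The next lemma is a non-uniform version of the simulations of Merrill and Sabharwal (2023) and Chiang (2025).

**Lemma 6.** *For a transformer of size at most $S$ and depth $L_0$, there is a majority circuit of size $S^C$ and depth $CL_0$ that returns the sign of each output whose magnitude is at least $2^{-S}$.*

*Proof.* The forward pass has at most $CL_0$ stages. Each stage applies sums, products, quotients, ReLU, $\exp$ or $x^{-1/2}$ in parallel.

Because of normalization, all states and logits have magnitude at most $S^{C_1}$ for an absolute $C_1$. The arguments of $x^{-1/2}$ lie in $[1/S,S^{C_1}]$, and softmax denominators are at least $\exp(-S^{C_1})$. So each stage amplifies sufficiently small errors by at most $\exp(S^{C_2})$. Since $L_0\le S$, fixed-point arithmetic with polynomially many bits gives output error below $2^{-S-1}$.

On these ranges, polynomially many terms of a power series give the required accuracy. We use the Taylor series for $\exp$, and the binomial series centered at $2S^{C_1}$ for $x^{-1/2}$. By Fact 3, each stage then has constant depth and polynomial size. Each bit of an embedding is a function of one letter, so it is an input wire. ∎

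**Corollary 1.** Apply Theorem 1 to the circuit of Lemma 6, for which $\nu\le2w$. ∎

**Corollary 2.** Theorem 1 realizes every language in $\mathsf{TC}^0$ by prompts alone. Conversely, Lemma 6 places in $\mathsf{TC}^0$ every language recognized as in the statement, with either frozen or tuned weights. ∎

**Corollary 3.** Use one input wire for each pair $(t,s)$, equal to $1$ exactly when $X_t=s$. Use a single gate with one rule $(z(X^{(j)}),y^{(j)})$ for each labeled example. On input $X^{(j)}$, the $j$-th rule is the unique maximizer. This circuit has size $|\mathcal V|$, depth one and $N$ rules, so Theorem 1 applies. Finally, weights stored in fewer than $N$ bits realize fewer than $2^N$ labelings. ∎

## Appendix F. Useful facts

**Fact 1.**

- *(i) If $g$ is standard Gaussian and $Y$ has rank at most $k$, then $\mathbb P(\|Yg\|>2\sqrt k\|Y\|)\le e^{-k/2}$.*
- *(ii) If $g$ is Gaussian with any mean, and at least $D$ eigenvalues of its covariance are at least $s^2$, then $\mathbb P(\|g\|\le s\sqrt D/4)\le2^{-D}$.*

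*Proof.* Part (i) is Gaussian concentration. For (ii), we may round $D$ up to an integer and project onto $D$ leading eigenvectors. The resulting density is at most $(2\pi s^2)^{-D/2}$. The ball has volume at most $(2\pi e/D)^{D/2}(s\sqrt D/4)^D$. The product is $(\sqrt e/4)^D\le2^{-D}$. ∎

**Fact 2** (Davidson and Szarek, 2001, Theorem II.13)**.** *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$. Each of the bounds $\|G\|\le\sqrt q+\sqrt p+t$ and $\sigma_{\min}(G)\ge\sqrt q-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$. Consequently, if $q\ge4p$, then for every fixed matrix $Y$,*

$$
\mathbb P\big(\sigma_{\min}(Y+G)<\sqrt q/4\big)\le e^{-q/200}.
$$

For the consequence, restrict $Y+G$ to a $(q-p)$-dimensional subspace of $\ker Y$. This cannot increase $\sigma_{\min}$, and it leaves a $p\times(q-p)$ standard Gaussian matrix. Now take $t=\sqrt q/10$.

**Fact 3** (see Hesse et al., 2002)**.** *The sum and the product of $N$ integers of $N$ bits, and the comparison and integer quotient of two such integers, are computable by majority circuits of constant depth and size polynomial in $N$.*
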